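# Accelerated Proximal Gradient Descent with Support Projection Can Lose the True Support: Sharp Radii and a Damping Threshold at ln n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang and Yu (2019) accelerate proximal gradient descent (PGD) for $\ell^0$ regularization by projecting onto the current support, and prove an $O(1/k^2)$ rate towards the method's own limit. We show that acceleration can spoil this limit, and we determine the cost of preventing it.

Our setting is noiseless least squares with cumulative coherence at most one and a small fixed regularization weight. The signal has $n$ nonzero entries of magnitude at least one, and the initial support is correct. PGD keeps this support whenever the initial entrywise error is at most $1/4$. For step sizes at most $1/(2n)$ and any fixed coherence bound in $(0,1/2]$, the nonmonotone accelerated method tolerates an error of only $\Theta((\ln n)^{3/2}/\sqrt n)$ in the worst case. It can permanently delete a true coordinate from a Lasso initialization.

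For the momentum $k/(k+\alpha)$ there is a sharp threshold at $\alpha=\ln n$. With $\alpha=b\ln n$, the tolerated error is $n^{-(1-b+b\ln b)/2+o(1)}$ for $b\le1$ and is constant for $b>1$. In the latter case a constant step size gives the rate $\min\{1/k,\ln n/k^2\}$. For $k\le n/40$, this rate is optimal among Krylov methods that return the correct signs.

## 1 INTRODUCTION

We consider the $\ell^0$ regularized least squares problem

$$\min_{x\in\mathbb R^N}F(x)=g(x)+\lambda\|x\|_0,\qquad g(x)=\|y-Dx\|_2^2. \tag{1}$$

The analysis of Yang and Yu (2019) rests on support shrinkage: for a small step size $s$, a coordinate that becomes zero stays zero. The support therefore stabilizes, and convex rates apply from then on. The same property makes every mistaken deletion permanent. We ask whether the accelerated methods keep a support that is already correct, as PGD does.

### 1.1 Main Assumption

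**Assumption 1.** The columns $D_i$ have unit norm and $y=Dx^\natural$. The set $S=\mathrm{supp}(x^\natural)$ has $n$ elements, and $|x_i^\natural|\ge1$ on $S$. The matrix $H=D_S^\top D_S$ is nonsingular, and the cumulative coherence (cf. Tropp, 2004) satisfies

$$\mu:=\max_{1\le i\le N}\sum_{j\in S\setminus\{i\}}|\langle D_i,D_j\rangle|\le1 .$$

The weight $\lambda\in(0,1/30]$ is fixed, and $\eta:=2s\in(0,\lambda]$.

**Definition 1.** (Retention radius) Fix a method and a step size. The radius $R_n(\bar\mu)$ is the supremum of the $\delta\in[0,1)$ with the following property. For every instance satisfying Assumption 1 with $\mu\le\bar\mu$, and every $x^{(0)}$ supported on $S$ with $\|x^{(0)}-x^\natural\|_\infty\le\delta$, all iterates have support $S$.

Yang and Yu require $s\le\min\{2\lambda/G^2,1/L\}$, where $G$ bounds the entries of the gradient and $L$ is its Lipschitz constant. The bound used in their Theorem 1 is $G^2=4F(x^{(0)})$ for unit columns, and it forces $\eta\le1/n$. Our Theorem 1 covers this whole range. Our Theorem 2 also allows constant step sizes.

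### 1.2 Main Results and Contributions

PGD has $R_n(1)\ge1/4$ by Lemma 1 below. Under Assumption 1 we prove the following.

1. **Acceleration can lose the support (Theorem 1).** For $\eta\le1/n$ and fixed $\bar\mu\in(0,1/2]$, the nonmonotone accelerated method has $R_n(\bar\mu)=\Theta((\ln n)^{3/2}/\sqrt n)$. The failure occurs from Lasso solutions at which PGD converges to the global minimizer. With coherence below one, the monotone method fails from error $O((\ln n)^{7/2}/\sqrt n)$.

2. **The damping must exceed $\ln n$ (Theorem 2).** For the momentum $k/(k+b\ln n)$ with fixed $b>0$, the radius $R_n(1)$ stays bounded away from zero if $b>1$. It decays polynomially if $b<1$, and we find the exact exponent.

3. **The resulting rate is optimal (Theorem 3).** Fix any initial error bound $\delta\in(0,1/2]$, and let $n$ be large and $k\le n/40$. No Krylov method that returns the correct signs beats the rate $\min\{1/k,\ln n/k^2\}$ by more than a factor depending on $\delta$.

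These results are consistent with the convergence theorems of Yang and Yu, which do not compare the limits of different methods.

For convex penalties, Bareilles and Iutzeler (2020) show that acceleration can delay support identification. Fountoulakis and Martínez-Rubio (2026) show that transient activations can make FISTA more expensive than ISTA. In those settings the limiting objective value is unaffected, whereas here it changes.

The damping parameter and the Bessel limit of Nesterov's method are studied by Su et al. (2016). The closest work to Theorem 2 is that of Berthier et al. (2020) and Berthier and Li (2022). They tune the damping of accelerated gossip to the dimension of a network, and on lattices they identify the limit with a damped wave equation. Theorem 2 assumes no geometry, and its proof is a maximum-norm estimate for symmetric diagonally dominant matrices. To our knowledge, the threshold and the exponent are new.

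Polynomials that imitate $t$ gradient steps with degree $O(\sqrt{t\ln n})$ are known (Sachdeva and Vishnoi, 2014). Theorem 2 obtains this speed at every iteration from a momentum rule, and Theorem 3 shows that the logarithm is necessary.

### 1.3 Notations

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A real symmetric matrix $A$ is SDD if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. The map $P_S$ is the coordinate projection onto $S$. The map $T_\tau$ sets to zero all entries of magnitude at most

$$\tau=\sqrt{2\lambda s}=\sqrt{\lambda\eta}.$$

Vectors supported on $S$ are identified with vectors in $\mathbb R^n$. The index $k$ counts gradient steps. Constants may depend on the parameters declared fixed, but never on $n$, $k$ or $\eta$.

## 2 ALGORITHMS

### 2.1 Proximal Gradient Descent and Its Nonmonotone Accelerations

Starting from $x^{(-1)}=x^{(0)}$, let

$$w^{(k)}=P_{\mathrm{supp}(x^{(k)})}\big(x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})\big),\qquad x^{(k+1)}=T_\tau\big(w^{(k)}-s\nabla g(w^{(k)})\big). \tag{2}$$

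We use three choices of momentum, all with $\beta_0=0$.

- **PGD:** $\beta_k=0$.
- **NAPG** (Algorithm 2 of Yang and Yu): $\beta_k=(t_k-1)/t_{k+1}$ for $k\ge1$, where $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.
- **NAPG($\alpha$):** $\beta_k=k/(k+\alpha)$.

### 2.2 Monotone Acceleration with Support Projection

**MAPG** (Algorithm 3 of Yang and Yu) uses the coefficients of NAPG. It starts from $z^{(0)}=x^{(0)}=x^{(-1)}$ and computes

$$w^{(k)}=P_{\mathrm{supp}(z^{(k)})}\Big(x^{(k)}+\tfrac{t_k}{t_{k+1}}(z^{(k)}-x^{(k)})+\beta_k(x^{(k)}-x^{(k-1)})\Big),$$

$$z^{(k+1)}=T_\tau\big(w^{(k)}-s\nabla g(w^{(k)})\big).$$

It accepts $x^{(k+1)}=z^{(k+1)}$ if $F(z^{(k+1)})\le F(x^{(k)})$, and sets $x^{(k+1)}=x^{(k)}$ otherwise. NAPG is the version that accepts every step, so for NAPG we write $z^{(k)}=x^{(k)}$.

## 3 PROOFS

### 3.1 Reduction to Residual Polynomials

Define $p_{-1}=p_0=1$ and

$$p_{k+1}(a)=(1-a)\big(p_k(a)+\beta_k(p_k(a)-p_{k-1}(a))\big). \tag{3}$$

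While the support equals $S$, the iterates (2) follow the *linear orbit*

$$x^\natural+p_k(\eta H)(x^{(0)}-x^\natural).$$

In particular, if an entry of this orbit lies in $[-\tau,\tau]$ at step $k$, the support changes by step $k$.

Put $\Lambda(H)=\sup_k\|p_k(\eta H)\|_\infty$. Let $\Lambda_n(\bar\mu)$ be its supremum over the instances in Definition 1.

**Lemma 1.** (Retention and maximum-norm stability) Suppose all $\beta_k\in[0,1]$.

(i) For $0<a<1$, we have $|p_k(a)|\le(1-a)^{k/2}$ and $|p_k(a)-p_{k-1}(a)|\le ka$.

(ii) If $x^{(0)}$ is supported on $S$ and $\Lambda(H)\|x^{(0)}-x^\natural\|_\infty\le1/4$, the iterates keep the support $S$ and converge to $x^\natural$.

(iii) $1/(4\Lambda_n(\bar\mu))\le R_n(\bar\mu)\le1/\Lambda_n(\bar\mu)$. For PGD, $\Lambda_n(\bar\mu)=1$.

*Proof of Lemma 1.* (i) Write $a=\sin^2\vartheta$ with $0<\vartheta<\pi/2$, and let $\xi_k=(p_k,\ (p_k-p_{k-1})\cot\vartheta)^\top$. Then (3) becomes

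$$\xi_{k+1}=\cos\vartheta\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}1&0\\0&\beta_k\end{pmatrix}\xi_k. \tag{4}$$

Hence $\|\xi_{k+1}\|_2\le\sqrt{1-a}\,\|\xi_k\|_2$, which gives the first bound. The second follows from

$$p_{k+1}-p_k=-ap_k+(1-a)\beta_k(p_k-p_{k-1}). \tag{5}$$

(ii) Suppose the iterates follow the linear orbit up to step $k$. Then $\|w^{(k)}-x^\natural\|_\infty\le3/4$. Since $\mu\le1$, the gradient step has entries of magnitude at most $3\eta/4<\tau$ outside $S$. On $S$ it equals the next point of the orbit, whose entries have magnitude at least $3/4>\tau$. Induction gives the claim on the support, and (i) gives convergence.

(iii) The lower bound follows from (ii). For the upper bound, suppose a row $q$ of some $p_k(\eta H)$ has $\|q\|_1>1$. Take $D=H^{1/2}$, $x^\natural=\mathbf 1$ and $x^{(0)}=\mathbf 1-\mathrm{sign}(q)/\|q\|_1$. The linear orbit then has a zero entry at step $k$.

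For PGD, $p_k(\eta H)=(I-\eta H)^k$ and $\|I-\eta H\|_\infty\le1$. ∎

We also use a doubling construction. Let $K$ be symmetric with spectrum in $(0,2)$ and $\|I-K\|_\infty\le1$. Then

$$\widehat K=\begin{pmatrix}I&K-I\\K-I&I\end{pmatrix} \tag{6}$$

is a positive definite Gram matrix with unit diagonal and $\mu\le1$. It satisfies $\widehat K(v,v)=(Kv,Kv)$. Any instance can be enlarged by appending orthogonal unit columns.

### 3.2 Acceleration Can Lose the True Support

Let $\mathcal J(t)=2J_1(t)/t$, where $J_1$ is the Bessel function. We use the following standard facts. The function $\mathcal J$ solves $\mathcal J''+3\mathcal J'/t+\mathcal J=0$ with $\mathcal J(0)=1$ and $\mathcal J'(0)=0$. All its derivatives are bounded by one. As $t\to\infty$,

$$\mathcal J(t)=\sqrt{8/\pi}\;t^{-3/2}\cos(t-3\pi/4)+O(t^{-5/2}),\qquad \mathcal J'(t)=O(t^{-3/2}). \tag{7}$$

**Lemma 2.** (Bessel approximation for NAPG) Fix $\kappa>0$. Let $n$ be large, $\eta\le1/n$ and $a\in[\eta/2,3\eta/2]$.

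(i) If $k\le\lceil\kappa\ln n/\sqrt\eta\rceil$, then $p_k(a)=\mathcal J(k\sqrt a)+O(n^{-1/3})$.

(ii) If $k\ge\kappa\ln n/\sqrt\eta$, then $|p_k(a)|\le C_0(\kappa\ln n)^{-3/2}$, where $C_0$ is an absolute constant.

*Proof of Lemma 2.* For $j\ge1$ we have $\frac12\le t_{j+1}-t_j\le\frac12+\frac1{8t_j}$. Thus $t_j\ge(j+1)/2$ and $t_j=j/2+O(\ln(j+1))$. Since $1-\beta_j=(1+t_{j+1}-t_j)/t_{j+1}$,

$$1-\beta_j\le\frac4{j+2},\qquad 1-\beta_j=\frac3j+O\Big(\frac{\ln(j+1)}{j^2}\Big). \tag{8}$$

Let $\Xi=(\mathcal J,\mathcal J')^\top$, and apply the $j$-th map in (4) to $\Xi(j\vartheta)$. By (8), the differential equation and $|\mathcal J'(j\vartheta)|\le j\vartheta$, the result is

$$\Xi(j\vartheta)+\vartheta\,\Xi'(j\vartheta)+O\big(\vartheta^2+\vartheta\ln(j+1)/j\big).$$

This equals $\Xi((j+1)\vartheta)$ up to an error of the same order. At $j=0$ the error is $O(\vartheta)$.

The maps in (4) are contractions, so the errors add:

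$$\|\xi_k-\Xi(k\vartheta)\|_2=O\big(k\vartheta^2+\vartheta\ln^2(k+1)\big).$$

In the range of (i) this is $O(\sqrt\eta\ln^2(1/\eta))=O(n^{-1/3})$. Also $k\vartheta-k\sqrt a=O(ka^{3/2})=O(n^{-1/3})$, which proves (i).

For (ii), use this estimate and (7) at $k=\lceil\kappa\ln n/\sqrt\eta\rceil$, and recall that $\|\xi_k\|_2$ is nonincreasing. ∎

The next lemma verifies support shrinkage directly for our examples, so that no gradient bound at the extrapolated points has to be assumed.

**Lemma 3.** (Deletions are permanent) Let $N=n$. Suppose $g(x)\ge m/2$ whenever $x$ has $m$ zero entries. Suppose also that $X^2:=\max\{1,2g(x^{(0)})\}$ satisfies $12X^2\sqrt\eta\le\lambda$.

Then $x^\natural$ is the unique global minimizer of $F$. For both NAPG and MAPG, the sets $S_k=\mathrm{supp}(z^{(k)})$ satisfy $S_{k+1}\subseteq S_k$. Moreover, $F(x^{(k)})\ge F(x^\natural)+2/5$ whenever $S_k\ne S$.

*Proof of Lemma 3.* Put $\Phi=F-\lambda n$. Then $\Phi(x^\natural)=0$ and $\Phi\ge g/2$, so $x^\natural$ is the unique minimizer. Also $\Phi\ge1/2-\lambda\ge2/5$ at every point with a zero entry.

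We use the following observation.

(∗) If $g(x)\le X^2$, then zeroing $m$ entries of magnitude at most $2X\sqrt\eta$ increases $g$ by at most $\lambda m$.

Indeed, the columns have unit norm and $\|D\|_2^2\le2$, so the increase is at most $m(4X^2\sqrt\eta+8X^2\eta)$.

Let $\bar x^{(k)}=P_{S_k}x^{(k)}$. We prove by induction that the supports shrink up to step $k$, that the entries of $x^{(k)}$ outside $S_k$ have magnitude at most $2X\sqrt\eta$, and that

$$E_k:=\Phi(x^{(k)})+\|w^{(k)}-\bar x^{(k)}\|_2^2/\eta\le X^2/2 .$$

All three claims hold at $k=0$. Assume them at $k$. Since $x^{(k)}$ equals some $z^{(j)}$ with $j\le k$, the vector $\bar x^{(k)}$ has support exactly $S_k$. By (∗),

$$\Phi(\bar x^{(k)})\le\Phi(x^{(k)}). \tag{9}$$

Hence $\sqrt{g(w^{(k)})}\le X+X\sqrt\eta\le2X$, and $s\|\nabla g(w^{(k)})\|_\infty\le2\eta X\le\tau$. This gives $S_{k+1}\subseteq S_k$.

Let $\tilde z=w^{(k)}-sP_{S_k}\nabla g(w^{(k)})$ and $\tilde\Phi=g(\tilde z)-\lambda(n-|S_k|)$, so that $\tilde\Phi\ge g(\tilde z)/2$. The gradient step inequality (Beck and Teboulle, 2009, Lemma 2.3) states that

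$$g(\tilde z)+\|\tilde z-v\|_2^2/\eta\le g(v)+\|w^{(k)}-v\|_2^2/\eta$$

for every $v$ supported on $S_k$. With $v=\bar x^{(k)}$ and (9), it gives

$$\tilde\Phi+\|\tilde z-\bar x^{(k)}\|_2^2/\eta\le E_k .$$

Therefore $g(\tilde z)\le X^2$, and (∗) yields $\Phi(x^{(k+1)})\le\Phi(z^{(k+1)})\le\tilde\Phi$. The entries of $x^{(k)}$ in $S_k\setminus S_{k+1}$ have magnitude at most $\tau+X\sqrt\eta\le2X\sqrt\eta$, which proves the second claim at $k+1$.

Whether the step is accepted or rejected, $w^{(k+1)}-\bar x^{(k+1)}$ equals $P_{S_{k+1}}(\tilde z-\bar x^{(k)})$ times a number in $[0,1]$. Hence $E_{k+1}\le E_k$, and the induction is complete. The last assertion follows from (9). ∎

**Theorem 1.** (Sharp radius of NAPG, and failure from Lasso initializations) Fix $\bar\mu\in(0,1/2]$. Let $n$ be sufficiently large and $\eta\le1/n$.

(i) NAPG has $R_n(\bar\mu)=\Theta\big((\ln n)^{3/2}/\sqrt n\big)$.

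(ii) There are an instance with $\mu\le\bar\mu$, a number $\delta_0>0$ and a constant $c>0$ with the following property. For every $\delta\in[\delta_0,(1+c)\delta_0]$, the Lasso solution

$$x^{(0)}=\arg\min_x\{g(x)+2\delta\|x\|_1\}$$

has the signs of $x^\natural$, and $\|x^{(0)}-x^\natural\|_\infty=O((\ln n)^{3/2}/\sqrt n)$. From $x^{(0)}$, PGD converges to the unique global minimizer $x^\natural$. NAPG permanently deletes a true coordinate, and $F(x^{(k)})\ge F(x^\natural)+2/5$ for all large $k$.

(iii) Statement (ii) holds for MAPG on an instance with $\mu<1$, with initial error $O((\ln n)^{7/2}/\sqrt n)$. Here the deletion refers to the sequence $z^{(k)}$.

*Proof of Theorem 1.* **Step 1: an upper bound on $\Lambda$.** Let $A=\eta H$ and $V_k=p_k(A)-p_{k-1}(A)$. We have $\|I-A\|_\infty\le1$ and $\|A\|_\infty\le2\eta$. By (3) and (5), the quantity

$$\|p_k(A)\|_\infty+\|V_k\|_\infty/\sqrt{2\eta}$$

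grows by a factor of at most $1+\sqrt{2\eta}$ per step. It is therefore at most $n^{1/4}$ for $k\le\ln n/(8\sqrt\eta)$.

For larger $k$, the spectrum of $H$ lies in $[1/2,3/2]$, so we may use Lemma 2(ii) and $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2$. We obtain

$$\Lambda_n(\bar\mu)=O\big(\sqrt n/(\ln n)^{3/2}\big). \tag{10}$$

By Lemma 1 this proves the lower bound in (i). The upper bound will follow from (ii).

**Step 2: focusing the error on one coordinate.** We borrow the uniform mixing of the quantum walk on the hypercube (Moore and Russell, 2002). Choose $m$ with $n/50<2^m\le n/25$. Let $W$ be the adjacency matrix of $\{0,1\}^m$ divided by $m$, and put

$$\varrho=\bar\mu/3,\qquad \nu=\sqrt{1+\varrho^2/m},\qquad D_0=(I+\varrho W)/\nu,\qquad H_0=D_0^2 .$$

The matrix $D_0$ is positive definite with unit columns. Its coherence is at most $2\varrho+\varrho^2\le\bar\mu$.

Let $o$ be the zero vertex and $e_o$ its basis vector. Define $q_k=p_k(\eta H_0)H_0^{-1}e_o$. Set $T=\pi\nu m/(4\varrho)$ and $k_1=\lceil T/\sqrt\eta\rceil$.

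Since $\|(D_0-I)e_o\|_2=O(m^{-1/2})$, we also have $\|(D_0^{-7/2}-I)e_o\|_2=o(1)$. Lemma 2(i) and (7) then give

$$q_{k_1}=\sqrt{8/\pi}\;T^{-3/2}\Big(\cos\big(TD_0-\tfrac{3\pi}4I\big)e_o+r\Big),\qquad \|r\|_2=o(1).$$

By the choice of $T$,

$$e^{iTD_0}=e^{iT/\nu}\,2^{-m/2}\begin{pmatrix}1&i\\i&1\end{pmatrix}^{\otimes m}.$$

So the cosine vector has entry $2^{-m/2}\cos(T/\nu-3\pi/4+\pi|v|/2)$ at a vertex $v$ of Hamming weight $|v|$. Half of the vertices have even weight, and $|\cos|+|\sin|\ge1$. Its $\ell^1$ norm is therefore at least $2^{m/2}/2$.

Choose $\sigma\in\{\pm1\}^{2^m}$ with $\sigma_o=1$ and $\sigma_v(q_{k_1})_v\ge0$ for $v\ne o$. Then

$$Y:=\max_k\langle q_k,\sigma\rangle\ \ge\ \|q_{k_1}\|_1-2\|q_{k_1}\|_2=\Omega\big(\sqrt n/(\ln n)^{3/2}\big).$$

By Lemma 2(ii) with a large constant $\kappa$, the maximum is attained before step $k_2=\lceil\kappa\ln n/\sqrt\eta\rceil$.

**Step 3: the deletion.** Pad $D_0$ with orthogonal unit columns to size $n$, and extend $\sigma$ by ones. Let $x^\natural=\sigma$ and $\delta_0=1/Y$. For $\delta\in[\delta_0,2\delta_0]$, the point

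$$x^{(0)}=x^\natural-\delta H^{-1}\sigma \tag{11}$$

has entrywise error at most $2\delta$. Its sign vector is thus $\sigma$, and it satisfies the Lasso optimality condition. Coordinate $o$ of its linear orbit is $f_k=1-\delta\langle q_k,\sigma\rangle$.

We check that $f_k$ cannot jump over $[-\tau,\tau]$. By (10), the error of the linear orbit is $O(1)$ in the maximum norm. By (3), its increments satisfy $v_{k+1}=\beta_kv_k+O(\eta)$, so $v_k=O(k\eta)$. Together with (8), this gives

$$|f_{k+1}-2f_k+f_{k-1}|\le C_1\eta$$

for a constant $C_1\ge1$.

Let $c=\lambda/C_1$ and $\delta\le(1+c)\delta_0$, so that $\min_kf_k\in[-c,0]$. Let $j\le k_2$ be the first index with $f_j\le\tau$. Suppose $f_j<-\tau$. Then $f_j-f_{j-1}<-2\tau$, and the next $\lfloor\tau/(C_1\eta)\rfloor$ increments are at most $-\tau$. This forces $\min_kf_k<-\tau^2/(C_1\eta)=-c$, a contradiction. Hence $|f_j|\le\tau$, and the support changes by step $k_2$.

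Here $H\succeq I/2$ and $g(x^{(0)})\le2n\delta^2=O(\ln^3n)$. So Lemma 3 applies to NAPG, and Lemma 1(ii) applies to PGD. This proves (ii).

**Step 4: the monotone method.** We add slowly converging coordinates whose decrease hides the oscillation. Keep $D_0$, with one extra orthogonal column if $n$ is odd, and let $n_1$ be the resulting size.

Split the other $n_2=n-n_1\ge20n_1$ columns into mutually orthogonal pairs, also orthogonal to the first block. Within each pair let the inner product be $\varepsilon-1$, where

$$\varepsilon=1/(2k_2^2\eta)=\Theta(\ln^{-2}n).$$

On these coordinates put $x_i^\natural=\varepsilon^{-1/2}$ and $\sigma_i=1$. Formula (11) still gives the Lasso solution. Its entrywise error is $\delta/\varepsilon$, and $g(x^{(0)})=O(\ln^5n)$. The hypotheses of Lemma 3 hold.

The loss along the linear orbit is $\delta^2\sigma^\top H^{-1}p_k(\eta H)^2\sigma$. By Lemma 1(i), the contribution of the first block increases by at most $2\delta^2n_1\eta k$ at step $k$.

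The pairs contribute $\delta^2n_2p_k(a)^2/\varepsilon$, where $a=\eta\varepsilon$. For $k\le k_2$, Lemma 1(i) gives $p_k(a)\ge1-ak^2\ge1/2$. By (3), the decrements $d_k=p_{k-1}(a)-p_k(a)$ satisfy

$$d_{k+1}=\beta_kd_k+\frac{a\,p_{k+1}(a)}{1-a}\ge\beta_kd_k+\frac a2\qquad(k<k_2).$$

Since $k\beta_k\ge k-4$, induction gives $d_k\ge ak/10$. The contribution of the pairs thus decreases by at least $\delta^2n_2\eta k/10\ge2\delta^2n_1\eta k$.

Therefore MAPG accepts every step before the first support change. That change occurs by step $k_2$, because $f_k$ is the same as in Step 3. Lemmas 3 and 1(ii) complete the proof. ∎

In both examples $F(x^{(0)})=(1+o(1))\lambda n$. They therefore satisfy the step size rule of Yang and Yu whenever $\eta\le1/(2n)$.

### 3.3 The Damping Threshold

In this subsection $\beta_k=k/(k+\alpha)$ and $\gamma=\alpha/2$. Let $U$ be a random variable on $[-1,1]$ with density $\rho(u)\propto(1-u^2)^{\gamma-1}$. We write $(\alpha)_k$ for the rising factorial.

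**Lemma A.** (Gegenbauer form of the residual polynomials; cf. Kindermann, 2021) For $a\in[0,1]$ and $|r|<1$,

$$p_k(a)=(1-a)^{k/2}\,\mathbb E\big(\sqrt{1-a}+i\sqrt a\,U\big)^k, \tag{12}$$

$$\sum_{k\ge0}\frac{(\alpha)_k}{k!}\,p_k(a)\,r^k=\big((1-r)^2+r(2-r)a\big)^{-\gamma}. \tag{13}$$

*Proof.* The three-term recurrence of the Gegenbauer polynomials shows that $(1-a)^{k/2}C_k^\gamma(\sqrt{1-a})/C_k^\gamma(1)$ satisfies (3). Here $C_k^\gamma(1)=(\alpha)_k/k!$. The two formulas are then Laplace's integral and the generating function (Szegő, 1975, Chapter IV). ∎

The next lemma is a consequence of the sharp $L^p$ sector theorem of Liskevich and Perelmuter (1995); see Kriegler (2011) for the signed case. We include a proof.

**Lemma B.** (Complex-time bound) If $A$ is an $n\times n$ SDD matrix, $t\ge0$ and $|\psi|<\pi/2$, then

$$\|\exp(-te^{i\psi}A)\|_\infty\le n^{(1-\cos\psi)/2}.$$

*Proof.* By continuity assume $\psi\ne0$. Let $p=2/(1-\cos\psi)$ and $Q(z)=|z|^{p-2}z$. Along $\dot x=-e^{i\psi}Ax$,

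$$\frac d{dt}\|x\|_p^p=-p\,\mathrm{Re}\Big(e^{i\psi}\sum_j(Ax)_j\overline{Q(x_j)}\Big).$$

Since $A$ is SDD, the sum is a nonnegative combination of terms $(u-v)\overline{(Q(u)-Q(v))}$ with $u,v\in\mathbb C$.

For $d=u-v$, the directional derivative of $Q$ satisfies

$$d\,\overline{DQ(z)[d]}=\tfrac p2|z|^{p-2}|d|^2\big(1+(1-2/p)\omega\big)\quad\text{for some }|\omega|=1 .$$

After multiplication by $e^{i\psi}$ its real part is nonnegative, because $\cos\psi=1-2/p$. Integrating from $v$ to $u$ shows that $\|x\|_p$ is nonincreasing. Finally, $\|x\|_\infty\le\|x\|_p\le n^{1/p}\|x\|_\infty$. ∎

**Lemma 4.** (Upper bound on the amplification) Let $\alpha\ge4$ and $k\ge1$. Put

$$V=\sqrt{k(k+\alpha)/\alpha},\qquad u(\phi)=\Big(1+\frac{4V^2}\alpha\sin^2\frac\phi2\Big)^{-1/2}.$$

Under Assumption 1, with an absolute constant $C$,

$$\|p_k(\eta H)\|_\infty\le CV\int_0^\pi u(\phi)^{\gamma}\,n^{(1-u(\phi))/2}\,d\phi .$$

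*Proof of Lemma 4.* Let $A=\eta H$, $r_0=k/(k+\alpha)$ and $r=r_0e^{i\phi}$. Write

$$\omega=1-r,\qquad\zeta=r(2-r),\qquad M=\omega^2I+\zeta A .$$

Since $|\omega|^2=(1-r_0)^2+4r_0\sin^2(\phi/2)$, we have $u=(1-r_0)/|\omega|$.

Stirling's formula gives $\frac{(\alpha)_k}{k!}r_0^k(1-r_0)^\alpha\ge1/(CV)$. By (13), Cauchy's formula and conjugate symmetry, it suffices to prove for $\phi\in[0,\pi]$ that

$$\|M^{-\gamma}\|_\infty\le(u|\omega|^2)^{-\gamma}n^{(1-u)/2}=(1-r_0)^{-\alpha}u^\gamma n^{(1-u)/2}. \tag{14}$$

We will find a complex number $\nu$ with $|\nu|=1$ such that

$$\|e^{-t\nu M}\|_\infty\le e^{-tu|\omega|^2}n^{(1-u)/2}\qquad(t\ge0). \tag{15}$$

This implies (14), through $(\nu M)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-t\nu M}dt$. The eigenvalues of $M$ lie on a segment avoiding $(-\infty,0]$, so $(\nu M)^{-\gamma}$ and $M^{-\gamma}$ differ only by a scalar of modulus one.

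Define the angles

$$\vartheta_1=-\arg(1-r),\qquad\vartheta_2=-\arg(2-r),\qquad\chi=\frac{\phi-\vartheta_2}2,\qquad\psi=\vartheta_1+\chi .$$

We have $0\le\vartheta_1\le(\pi-\phi)/2$ and $0\le\tan\vartheta_2\le\sin\phi$. Hence $0\le\chi\le\phi/2$ and $0\le\psi\le\pi/2$. The argument of $\zeta/\omega^2$ is $2\psi$.

*Case 1: $r_0\ge1/2$ and $\sin(\phi/2)\le1/3$.* Here $\phi<0.7$, and $\tan\vartheta_2\ge\sin\phi/(4-\cos\phi)\ge\phi/4$. So $\vartheta_2\ge\phi/5$ and $\chi\le2\phi/5$. It follows that

$$r_0(1-\cos(\phi-\chi))\ge\tfrac12\big(1-\cos\tfrac{3\phi}5\big)\ge0.08\,\phi^2\ge1-\cos\chi .$$

Therefore

$$|\omega|\cos\psi=\cos\chi-r_0\cos(\phi-\chi)\ge1-r_0,$$

that is, $\cos\psi\ge u$. Choose $\nu$ so that $\nu M=|\omega|^2e^{-i\psi}I+|\zeta|e^{i\psi}A$. Lemma B gives (15).

*Case 2: $r_0<1/2$ or $\sin(\phi/2)>1/3$.* Here $\sin\psi\le3\sin(\phi/2)$. This is trivial under the second condition. Under the first, it follows from $\sin\vartheta_1=r_0\sin\phi/|\omega|\le2\sin(\phi/2)$ and $\chi\le\phi/2$.

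Using $|\zeta|\le3r_0$ and $\eta\le1/27$, we get

$$4\eta|\zeta|\sin^2\psi\le4r_0\sin^2(\phi/2)=|\omega|^2(1-u^2).$$

Consequently

$$|\omega^2+\eta\zeta|^2=(|\omega|^2+\eta|\zeta|)^2-4\eta|\omega|^2|\zeta|\sin^2\psi\ \ge\ (u|\omega|^2+\eta|\zeta|)^2 .$$

Now $M=(\omega^2+\eta\zeta)I+\eta\zeta(H-I)$, and $\|H-I\|_\infty\le1$. Choose $\nu$ to make $\nu(\omega^2+\eta\zeta)$ positive. Then $\|e^{-t\nu M}\|_\infty\le e^{-tu|\omega|^2}$, which implies (15). ∎

The matching example is a layered graph with slow exponential growth. It imitates the parabolic $L^p$ spectrum of hyperbolic space (Davies et al., 1988).

**Lemma 5.** (Lower bound on the amplification) Fix $b\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$, all $\alpha>0$ and all $\eta\in(0,\lambda]$,

$$\Lambda_n(1)\ge c\,b^{\gamma}\,n^{(1-(1+2\epsilon)b)/2}.$$

*Proof of Lemma 5.* **Step 1: from the iteration to the resolvent.** Let $K$ be a positive definite SDD matrix of size at most $n/2$. Apply (6) to $\xi K$ for small $\xi>0$, and pad to size $n$. Take $k=\lfloor t/\sqrt{\eta\xi}\rfloor$ and let $\xi\to0$. By (12),

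$$p_k(\eta\xi K)\to\mathcal C(t):=\mathbb E\cos(tU\sqrt K).$$

Hence $\|\mathcal C(t)\|_\infty\le\Lambda_n(1)$ for all $t\ge0$.

Let $Z$ be an independent Gamma variable of shape $\gamma+1/2$. Since $U^2$ has the Beta$(1/2,\gamma)$ law, $\sqrt{2Z}\,U$ is standard normal. For $z>0$ this gives

$$e^{-zK}=\mathbb E\,\mathcal C(2\sqrt{zZ})=\frac{z^{-\gamma-1/2}}{\Gamma(\gamma+1/2)}\int_0^\infty\mathcal C(2\sqrt t)\,t^{\gamma-1/2}e^{-t/z}\,dt .$$

The identity between the outer terms extends analytically to $\mathrm{Re}\,z>0$. On the ray $\arg z=\theta:=\arccos b$, it yields $\|e^{-zK}\|_\infty\le\Lambda_n(1)\,b^{-\gamma-1/2}$.

Integrating $e^{-z(wI+K)}$ along this ray, we obtain

$$\Lambda_n(1)\ge b^{\gamma+1/2}\,\mathrm{Re}(e^{i\theta}w)\,\|(wI+K)^{-1}\|_\infty\qquad\text{whenever }\mathrm{Re}(e^{i\theta}w)>0. \tag{16}$$

**Step 2: a large resolvent.** For small $\varrho>0$ put

$$d=2\cosh((1+\epsilon)\varrho),\qquad\kappa=(1+2\epsilon)\varrho e^{-i\theta},\qquad w=2\cosh\kappa-d .$$

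Then

$$\mathrm{Re}(e^{i\theta}w)=\varrho^2b\big((1+2\epsilon)^2-(1+\epsilon)^2\big)+O(\varrho^4).$$

Fix $\varrho$ so that this is positive. Then fix $N_*$ with $2\sqrt{1+1/N_*}\,\cosh\varrho<d$.

Take layers $l=1,\dots,m$ of sizes $N_l=\lceil N_*e^{2\varrho l}\rceil$. Let $K$ have diagonal entries $d$. Put the entry $-(N_lN_{l+1})^{-1/2}$ between every vertex of layer $l$ and every vertex of layer $l+1$, and zero elsewhere. The absolute off-diagonal row sums are at most $2\sqrt{1+1/N_*}\,\cosh\varrho$, so $K$ is SDD and positive definite.

Choose the largest $m$ for which the size is at most $n/2$. Then $e^{2\varrho m}=\Theta(n)$.

The normalized layer indicators span an invariant subspace. On it, $wI+K$ is tridiagonal with diagonal $2\cosh\kappa$ and off-diagonal $-1$. The corner entry of its inverse is $\sinh\kappa/\sinh((m+1)\kappa)$. Applying $(wI+K)^{-1}$ to the indicator of layer $m$ and reading an entry in layer $1$ gives

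$$\|(wI+K)^{-1}\|_\infty\ge\sqrt{\frac{N_m}{N_1}}\;|\sinh\kappa|\;e^{-(m+1)\mathrm{Re}\,\kappa}=\Omega\big(e^{\varrho m(1-(1+2\epsilon)b)}\big).$$

Substituting this in (16) proves the lemma. ∎

**Theorem 2.** (Sharp damping threshold) Under Assumption 1, NAPG($\alpha$) has the following properties, uniformly in $\eta\in(0,\lambda]$.

(i) If $\alpha=b\ln n$ with fixed $b\in(0,1]$, then

$$R_n(1)=n^{-(1-b+b\ln b)/2+o(1)} .$$

(ii) There is an absolute constant $c_0>0$ with the following property. Suppose $\alpha\ge\ln n+4$, and let $x^{(0)}$ be supported on $S$ with

$$\|x^{(0)}-x^\natural\|_\infty\le c_0\sqrt{1-(\ln n)/\alpha}.$$

Then every iterate has the support and the signs of $x^\natural$, and for all $k\ge1$,

$$F(x^{(k)})-F(x^\natural)\le\frac1{2s}\min\Big\{\frac1k,\frac\alpha{k^2}\Big\}\|x^{(0)}-x^\natural\|_2^2 . \tag{17}$$

*Proof of Theorem 2.* For $q\ge2$, the bound $\sin(\phi/2)\ge\phi/\pi$ and Bernoulli's inequality give

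$$V\int_0^\pi u^q\,d\phi\le\frac{\pi\sqrt\alpha}2\int_0^\infty\frac{dt}{1+qt^2/2}=O\big(\sqrt{\alpha/q}\big). \tag{18}$$

(i) Lemma 4 and (18) with $q=2$ give

$$\Lambda_n(1)\le O(\sqrt\alpha)\max_{0<u\le1}u^{\gamma-2}n^{(1-u)/2}.$$

The maximum is attained at $u=(\alpha-4)/\ln n=b-o(1)$, and it equals $n^{(1-b+b\ln b)/2+o(1)}$.

For $b<1$, Lemma 5 gives the matching lower bound, since $b^\gamma=n^{(b\ln b)/2}$ and $\epsilon$ is arbitrary. For $b=1$, use $\Lambda_n(1)\ge1$. Lemma 1(iii) concludes the proof.

(ii) Since $1-u\le-\ln u$, we have $u^\gamma n^{(1-u)/2}\le u^{(\alpha-\ln n)/2}$. Lemma 4 and (18) give

$$\Lambda_n(1)=O\Big(\sqrt{\alpha/(\alpha-\ln n)}\Big).$$

For small $c_0$, Lemma 1(ii) shows that the iterates follow the linear orbit, with entrywise error at most $1/4$. Hence

$$F(x^{(k)})-F(x^\natural)\le\eta^{-1}\sup_{0<a<1}ap_k(a)^2\;\|x^{(0)}-x^\natural\|_2^2 .$$

Lemma 1(i) gives $ap_k(a)^2\le a(1-a)^k\le1/k$.

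For the other bound, the density $\rho$ is unimodal and vanishes at $\pm1$. Its maximum is $\rho(0)=\Gamma(\gamma+1/2)/(\sqrt\pi\,\Gamma(\gamma))\le\sqrt{\gamma/\pi}$. One integration by parts in (12) gives

$$|p_k(a)|\le\frac{2\rho(0)}{(k+1)\sqrt a}.$$

Thus $ap_k(a)^2\le\alpha/k^2$, which proves (17). ∎

### 3.4 The Factor ln n Is Necessary

For large $n$, take $\alpha=2\ln n$ and $s=\lambda/2$. Theorem 2 then gives a constant radius and the rate $O(\min\{1/k,\ln n/k^2\})$. We show that no other way of combining gradients does better.

**Lemma C.** (Classical polynomial inequalities) Let $p$ be a real polynomial of degree at most $k$, and let $\|p\|=\max_{[0,1]}|p|$.

(i) (Ehlich and Zeller, 1964) Let $a_1,\dots,a_{2k}$ be the zeros of the Chebyshev polynomial of degree $2k$ on $[0,1]$. Then $\|p\|\le\sqrt2\max_j|p(a_j)|$.

(ii) (Bernstein's growth bound) For $a\in\mathbb C$,

$$|p(a)|\le\big(\sqrt{|a|}+\sqrt{1+|a|}\big)^{2k}\|p\|\le e^{2k\sqrt{|a|}}\|p\|.$$

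**Theorem 3.** (Lower bound for Krylov methods with correct signs) Fix $\delta\in(0,1/2]$. There is $c(\delta)>0$ such that the following holds for all large $n$ and all $1\le k\le n/40$.

There are an instance satisfying Assumption 1 with $N=n$, and a point $x^{(0)}$ with $\|x^{(0)}-x^\natural\|_\infty=\delta$, for which every

$$x\in x^{(0)}+\mathrm{span}\{H^j\nabla g(x^{(0)}):0\le j<k\}$$

with the signs of $x^\natural$ satisfies

$$F(x)-F(x^\natural)\ge c(\delta)\min\Big\{\frac1k,\frac{\ln n}{k^2}\Big\}\|x^{(0)}-x^\natural\|_2^2 .$$

*Proof of Theorem 3.* The truncation below is in the spirit of Carne (1985). Put

$$m=\min\{k,\tfrac18\ln n\},\qquad\theta=\frac{m^2}{k^2},\qquad\ell=\lceil4m+\ln(1/\delta)\rceil+2,\qquad\varepsilon=\frac\delta{8\ell}.$$

Let $z_*=(2e^{-\varepsilon}+e^\varepsilon)/3\in(0,1)$ and $a_*=\theta(1-z_*)$. Then $a_*\ge\theta\varepsilon/4=\Omega(m/k^2)$.

We build a block diagonal matrix $K$ of size $\lfloor n/2\rfloor$ and a vector $e$ from three blocks.

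1. **A tree.** Take the complete binary tree with levels $-\ell,\dots,\ell$, rooted at level $-\ell$. Let $B$ be its adjacency matrix divided by $3$. The block is $\theta(I-B)$, and $e$ equals $4(\exp(-\varepsilon l)-1)$ on level $l$. These entries have magnitude at most $\delta$. The size is less than $2^{2\ell+1}=O(n^{0.7})$.

2. **Chebyshev nodes.** This block is diagonal and contains each $a_j$ from Lemma C twice. The corresponding entries of $e$ are $\delta$ and $-\delta$.

3. **A slow block.** On the remaining coordinates, of which there are at least $n/4$, the block is $a_*I$ and $e$ has entries $\delta$.

Let $H=\widehat K$, $D=H^{1/2}$, $x^\natural=\mathbf 1$ and $x^{(0)}=\mathbf 1+(e,e)$. If $n$ is odd, add one orthogonal coordinate with zero error.

Every $x$ in the statement equals $\mathbf 1+p(H)(x^{(0)}-\mathbf 1)$ for a polynomial with $\deg p\le k$ and $p(0)=1$. All its entries are positive.

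Positivity on the second block gives $|p(a_j)|\le1/\delta$, so $\|p\|\le\sqrt2/\delta$. Write $p(\theta(1-z))=\sum_jc_jz^j$. By Lemma C(ii) and Cauchy's estimate on $|z|=3$,

$$|c_j|\le\sqrt2\,\delta^{-1}e^{4m}3^{-j},\qquad\text{so}\qquad\sum_{j>\ell}|c_j|<\frac1{10}.$$

Let $o$ be a tree vertex on level $0$. For $j\le\ell$ we have $(B^je)_o=4(z_*^j-1)$. For $j>\ell$ the two sides differ by at most $5$. Therefore

$$\big|(p(K)e)_o-4(p(a_*)-1)\big|<1 .$$

Positivity at $o$ means $(p(K)e)_o>-1$, so $p(a_*)>1/2$. The slow block now gives

$$F(x)-F(x^\natural)=2e^\top Kp(K)^2e\ge\frac{a_*n\delta^2}8\ge\frac{a_*}8\|x^{(0)}-x^\natural\|_2^2 .$$

Since $a_*=\Omega(m/k^2)$, the theorem follows. ∎

**Remark.** Consider a method whose iterates are Krylov points until the support changes, with polynomials that are unaffected by positive rescaling of $x^{(0)}-x^\natural$. This includes (2) with any fixed momentum sequence. If such a method produces a wrong sign, then shrinking the initial error makes that entry exactly zero. A retention radius larger than $\delta$ therefore forces correct signs, and Theorem 3 applies.

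## 4 CONCLUSION

Under Assumption 1, support projection cannot combine a dimension-free $O(1/k^2)$ rate with the constant retention radius of PGD, whatever fixed momentum sequence is used. With a constant radius, the best rate for $k\le n/40$ is $\Theta(\min\{1/k,\ln n/k^2\})$. The momentum $k/(k+b\ln n)$ attains it for every fixed $b>1$, and it loses the constant radius for every $b<1$.

These are worst-case results, and the positive guarantee assumes a correct initial support. We do not claim that the power $7/2$ for MAPG is sharp. Theorem 3 does not cover methods that leave the Krylov space by clipping coordinates, such as the projection of Yang and Li (2023).
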